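# What Survives Depth Degeneracy: The Rough Limit of Fully Connected ReLU Networks on Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep ReLU network on initialization sends any two inputs to nearly parallel vectors, and this is usually summarized by saying that the network tends to a constant function. Parallel vectors can still have different lengths, and we determine what the lengths converge to. On the unit sphere, a network of width $n$ approaches a constant only until depth of order $\sqrt n$. What remains is $n^{-1/2}$ times an explicit Gaussian field. The field is the same whether the depth-to-width ratio tends to zero, to a constant, or to infinity, and it is as rough as Brownian motion. Letting the width of layer $\ell$ scale like $\ell^{2H-1}$ produces any Hurst exponent $H\in(0,1)$. For inputs at distance of order $1/n$ the Gaussian description fails. We find the law that replaces it, a normal inverse Gaussian law with parameter $1/(6\pi)$, and prove that it holds uniformly over all pairs of inputs.

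## 1. Introduction

Depth makes neural networks expressive, but it also makes them degenerate on initialization. In a fully connected ReLU network with independent Gaussian weights, the angle $\theta_\ell$ between the representations of two inputs tends to zero as the layer number $\ell$ grows. At infinite width it decays like $3\pi/\ell$ (Hayou et al., 2019). Jakub and Nica (2024) computed the finite-width corrections, which make the decay exponential once depth exceeds width. They describe this *depth degeneracy*, as is common, as convergence of the network to a random constant function.

The angle is only one of the two scale-free quantities attached to a pair of vectors. The other is the ratio of their lengths. Once two representations are parallel, every later layer multiplies both lengths by the same factor, so any mismatch created earlier is permanent. This raises the question we answer here: *after the directions have merged, what function of the input is left?*

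### 1.1 Main Results for the Length Process $h_\ell$

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, $d\ge2$, and let $\varphi(t)=\max\{t,0\}$. The network is
$$F^0(x)=x,\qquad F^{\ell}(x)=\sqrt{2/n_\ell}\;\varphi\big(W^{\ell}F^{\ell-1}(x)\big)\in\mathbb R^{n_\ell},$$
where all entries of the matrices $W^\ell$ are independent $\mathcal N(0,1)$ variables. Fix a base point $x_0\in\mathbb S$. We study
$$h_L(x):=\ln\frac{\|F^L(x)\|}{\|F^L(x_0)\|},\qquad D_L:=\sup_{x,y\in\mathbb S}\frac{\|F^L(x)-F^L(y)\|}{\|F^L(x_0)\|}.$$
The relative diameter $D_L$ measures how far the network is from a constant function.

Our formulas use the moments $J_{a,b}(\theta)=\mathbf E[\varphi^a(G)\varphi^b(\hat G)]$ of standard Gaussians with correlation $\cos\theta$, in the notation of Jakub and Nica. The two that we need go back to Cho and Saul (2009):
$$J_{1,1}=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi},\qquad J_{2,2}=\frac{(\pi-\theta)(2\cos^2\theta+1)+3\sin\theta\cos\theta}{2\pi}.$$
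Let $T(\theta):=\arccos(2J_{1,1}(\theta))$ be the infinite-width angle update, with iterates $T^\ell$. For $0<H<1$ put
$$v(\theta):=3-2J_{2,2}(\theta),\qquad V_H(\theta):=\sum_{\ell\ge0}(\ell+1)^{1-2H}\,v\big(T^\ell(\theta)\big).\tag{1}$$
Let $\mathcal G_H$ be the centered continuous Gaussian field on $\mathbb S$ with
$$\mathcal G_H(x_0)=0,\qquad \mathbf E\big(\mathcal G_H(x)-\mathcal G_H(y)\big)^2=V_H(\theta_0(x,y)),$$
where $\theta_0(x,y)$ is the angle between $x$ and $y$. Its existence is part of Theorem 1. Constant width corresponds to $H=1/2$, and in that case we drop the subscript. We write $\operatorname{osc}g=\max g-\min g$.

**Approximation 1.** *For large constant width $n$ and large depth $L$,*
$$\frac{\|F^L(x)\|}{\|F^L(x_0)\|}\overset{d}{\approx}\exp\Big(\frac{\mathcal G(x)}{\sqrt n}\Big),\qquad D_L^2\overset{d}{\approx}\Big(\frac{3\pi}{L}\Big)^2+\frac{(\operatorname{osc}\mathcal G)^2}{n}.$$

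Theorem 1 and Corollary 2 below give this a precise meaning and range.

#### 1.1.1 Theoretical Consequences and Relation to Earlier Work

The first term in $D_L^2$ is the infinite-width prediction. The second does not depend on $L$, so depth beyond order $\sqrt n$ brings the network no closer to a constant. The remainder is also rough, since $V(\theta)\sim6\pi\theta$ as $\theta\to0$.

The closest earlier work is Matzberger and Prochno (2026). Their Theorem 8.3 shows that, for an antipodal pair and $\sqrt n\ll L\ll n$, the distance between the two outputs exceeds its infinite-width value by an unbounded factor. They trace this to the lengths, and they use the fact that nearby directions have strongly correlated length increments. The appearance of the scale $\sqrt n$ for such a pair is therefore due to them. To our knowledge, the limit function, its dependence on the widths, and its law at nearby inputs have not been identified before.

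The length of a single representation is asymptotically log-normal, with parameters proportional to $L/n$ (Hanin and Nica, 2020). The rescaled angle has a diffusion limit in the time $\ell/n$ (Li and Nica, 2024). For activations shaped towards the identity, so does the whole covariance matrix (Li et al., 2022). In contrast, the ratio $L/n$ does not appear in $\mathcal G$.

At a fixed depth, $1/n$ corrections for several inputs can be computed from cumulant recursions (Roberts et al., 2022; Nica and Ortmann, 2026), and the partial sums of (1) are corrections of this kind. Our results hold for all inputs at once, and extend to $L\gg n$, where $L/n$ is no longer a small parameter.

#### 1.1.2 More Detailed Results for the Whole Sphere

We allow the widths to vary with the layer, and set
$$n_\ell=\lceil n\,\ell^{2H-1}\rceil,\qquad N:=\min_{1\le\ell\le L}n_\ell,\qquad \tau:=\sum_{\ell=1}^L\frac1{n_\ell}.$$

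**Theorem 1 (Limit of the network function).** *Fix $d\ge2$ and $H\in(0,1)$. Let $n\to\infty$ and $L\to\infty$ in such a way that*
$$\sqrt n\,(\tau+\ln n)^2/N\to0.\tag{2}$$
*With probability tending to one, $F^L$ has no zero on $\mathbb S$. Moreover:*

*(i) $\sqrt n\,h_L\Rightarrow\mathcal G_H$ in $C(\mathbb S)$ with the uniform norm.*

*(ii) $D_L^2\big/\big((3\pi/L)^2+(\operatorname{osc}h_L)^2\big)\to1$ in probability.*

*(iii) Let $f(x)=\langle w,F^L(x)\rangle$ be the scalar output, where $w$ is an independent standard Gaussian vector. If $L/\sqrt{n\ln n}\to\infty$, then $\sqrt n\,\big(f/f(x_0)-1\big)\Rightarrow\mathcal G_H$ in $C(\mathbb S)$.*

For constant width, (2) says $L=o(n^{5/4})$. For every $H$ it allows both $\tau\to\infty$ and $L\gg\sqrt{n\ln n}$. We do not prove uniform convergence on $\mathbb S$ beyond this range. However, on data sets of polynomial size the conclusion persists to exponential depth, and so does the lower bound on $D_L$.

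**Corollary 2 (Further layers change nothing).** *There is an absolute constant $c_0>0$ with the following property. Let the width be constant, let $L_*=\lceil n\ln^2n\rceil$, and fix $d$ and $A$. For any deterministic set $\mathcal X\subset\mathbb S$ of at most $n^A$ points, with probability tending to one,*
$$|h_L(x)-h_{L_*}(x)|\le1/n\qquad\text{for all }x\in\mathcal X\text{ and all }L_*\le L\le e^{c_0n}.$$
*Consequently $\min_{L_*\le L\le e^{c_0n}}D_L\ge(1-o_{\mathbf P}(1))D_{L_*}$, and $\sqrt n\,D_{L_*}\Rightarrow\operatorname{osc}\mathcal G>0$.*

Some exponential restriction is needed, because each layer sends a given input to zero with probability $2^{-n}$.

#### 1.1.3 More Detailed Results for Nearby Inputs

A finite network is piecewise linear, so it cannot look Brownian at all scales. The next theorem describes what happens instead. Put $\mu:=1/(6\pi)$. For $r>0$, let $Y_r$ have the symmetric *normal inverse Gaussian* law (Barndorff-Nielsen, 1997), whose characteristic function and density are
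$$\mathbf Ee^{i\omega Y_r}=e^{-r\left(\sqrt{\omega^2+\mu^2}-\mu\right)},\qquad \frac{\mu r\,e^{\mu r}}{\pi}\,\frac{K_1\big(\mu\sqrt{r^2+t^2}\big)}{\sqrt{r^2+t^2}}.\tag{3}$$
Here $K_1$ is the modified Bessel function of the second kind.

**Theorem 3 (Law of the length ratio at every angle).** *Let the width be constant, and let $n\to\infty$ and $L/n\to\infty$ with $L\le e^{c_0n}$. For unit inputs $x_\alpha,x_\beta$ at angle $\theta$, in any dimension, put $r=\mu nV(\theta)$. Then*
$$\sup_{0<\theta\le\pi}\ \sup_{t\in\mathbb R}\ \left|\mathbf P\Big(n\ln\frac{\|F^L(x_\beta)\|}{\|F^L(x_\alpha)\|}\le t\Big)-\mathbf P(Y_r\le t)\right|\to0.$$
*The same holds with the ratio of lengths replaced by $|f(x_\beta)/f(x_\alpha)|$.*

For small angles, $r\sim n\theta$. If $n\theta\to\infty$, the log-ratio is asymptotically Gaussian with variance $V(\theta)/n$. If $n\theta\to0$, it is asymptotically $\theta$ times a standard Cauchy variable, exactly as for a random *linear* function. So below the scale $1/n$, depth does not flatten the output at all.

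The transition is visible at practical sizes. In the running example of Jakub and Nica, $n=256$ and $\theta=0.1$. Taking $r=n\theta$ in (3) predicts a standard deviation of about $0.086$ for the log-ratio, which is almost the original distance between the inputs.

**Remark.** The Bessel numbers $P(a,b)=a!\big/\big(b!\,(\frac{a-b}2)!\,2^{(a-b)/2}\big)$, which Jakub and Nica found in the formula for $J_{a,b}$, appear here too. Indeed, $Y_r$ is a Gaussian whose variance is inverse Gaussian, and the moment formula of Tweedie (1957) reads
$$\mathbf EY_r^{2k}=(2k-1)!!\,\Big(\frac r\mu\Big)^k\sum_{j=0}^{k-1}\frac{P(k-1+j,\,k-1-j)}{(\mu r)^j}.$$

### 1.2 Consequences for Architecture: The Layer Widths Set the Roughness

Let $\Lambda_k$ be the variance of $\int_{\mathbb S}\mathcal G_H\Phi$, where $\Phi$ is a spherical harmonic of degree $k\ge1$ with unit norm for the uniform probability measure.

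**Theorem 4 (Roughness of the limit).** *As $\theta\to0$,*
$$V_H(\theta)\sim2(3\pi)^{2-2H}\,\Gamma(2H)\,\Gamma(2-2H)\,\theta^{2H}.$$
*Almost surely, $\mathcal G_H$ is Hölder continuous of every order below $H$ and of no order above $H$. Moreover, $\Lambda_k\asymp k^{-(d-1)-2H}$.*

Thus $\mathcal G_H$ looks locally like fractional Brownian motion with Hurst exponent $H$. Narrowing architectures give rougher functions and widening architectures give smoother ones, although they all have the same infinite-width limit.

For constant width, $\Lambda_k\asymp k^{-d}$. This is the decay of the ReLU neural tangent kernel, whereas the usual Gaussian process limit has decay $k^{-d-2}$ at each fixed depth (Bietti and Bach, 2021).

### 1.3 Outline

Section 2 studies the joint Markov chain of the angle and the length ratio. Section 3 proves Theorem 1 and Corollary 2 by combining these two-input estimates with chaining. Section 4 proves Theorem 3 using an explicit function that is nearly harmonic for the chain. Appendix A proves two technical lemmas, and Appendix B proves Theorem 4.

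## 2. Lengths and Angles on Initialization

| Symbol | Definition |
|---|---|
| $\theta_\ell=\theta_\ell(x_\alpha,x_\beta)$ | Angle between $F^\ell(x_\alpha)$ and $F^\ell(x_\beta)$ |
| $S_\ell$ | Log-ratio of lengths, $h_\ell(x_\beta)-h_\ell(x_\alpha)$ |
| $U_\ell,\ Z_\ell$ | One-layer changes: $\theta_{\ell+1}=\theta_\ell U_\ell$ and $S_{\ell+1}=S_\ell+\theta_\ell Z_\ell$ |
| $N,\ \tau$ | Smallest width, and sum of reciprocal widths |
| $c,\ C$ | Positive constants, absolute in Lemmas 5–7 and depending on $d,H$ elsewhere |

The explicit formulas for $J_{1,1}$ and $J_{2,2}$ give, on $[0,\pi]$,
$$T(\theta)=\theta-\frac{\theta^2}{3\pi}+O(\theta^3),\qquad c\theta\le T(\theta)\le\theta-c\theta^2,\qquad v(\theta)=2\theta^2+O(\theta^4).\tag{4}$$
Summing $1/T(\theta)-1/\theta$ along an orbit gives, uniformly in $\ell$,
$$T^\ell(\theta)\le\frac C{\ell+1/\theta},\qquad T^\ell(\theta)=\frac{1+O(\theta)}{1/\theta+\ell/(3\pi)}\quad\text{as }\theta\to0.\tag{5}$$
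In particular, the series (1) converges uniformly and $V_H$ is continuous.

The map $T$ is nondecreasing because $J_{1,1}$ is nonincreasing. It is also 1-Lipschitz. Indeed, $T(\theta)$ is the angle between $\varphi(G)$ and $\varphi(\hat G)$ in $L^2$, so the triangle inequality gives $T(a+b)\le T(a)+T(b)\le T(a)+b$.

### 2.1 One Layer

Pass two unit vectors at angle $\theta\in(0,\pi]$ through a layer of width $m$. Let $y_\alpha,y_\beta$ be the images and $\theta'$ their angle, and put
$$U=\frac{\theta'}\theta,\qquad Z=\frac1\theta\ln\frac{\|y_\beta\|}{\|y_\alpha\|}.$$
The images can vanish or be exactly parallel, so we truncate. Call the layer *regular* if both images are nonzero, $|Z|\le1$, and $\theta'/T(\theta)\in[\frac12,2]$. If the layer is not regular, redefine $Z=0$ and $U=T(\theta)/\theta$.

**Lemma 5 (One-layer estimates).** *The following hold uniformly in $\theta\in(0,\pi]$.*

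*(a) The layer is regular with probability at least $1-Ce^{-cm}$. We have $c\le U\le2$ and $(Z,U)\overset d=(-Z,U)$.*

*(b) If $Y$ is any of $Z$, $\ U-T(\theta)/\theta$, or $\ln(\theta U/T(\theta))$, then $|\mathbf EY|\le C/m$ and $\mathbf Ee^{a(Y-\mathbf EY)}\le e^{Ca^2/m}$ for all real $a$.*

*(c) As $\theta\to0$ and $m\to\infty$, at any relative rate,*
$$m\big(\mathbf EU-T(\theta)/\theta\big)\to0,\qquad m\operatorname{\mathbf{Var}}U\to2,\qquad m\,\mathbf EZ^2\to2.$$

The proof is in Appendix A.1. The two limits for $U$ are a uniform, truncated form of the mean $-2/m$ and variance $8/m$ that Jakub and Nica found for the increments of $\ln\sin^2\theta_\ell$.

### 2.2 Many Layers

Iterating the truncated step defines the *regularized chain* $(\theta_\ell,S_\ell)$. We couple it to the network so that the two agree until the first irregular layer, and continue it with independent randomness afterwards. They differ by layer $L$ with probability at most $CLe^{-cN}$.

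The next two lemmas concern the regularized chain. Martingale concentration for the angle process was developed earlier by Buchanan et al. (2021); we prove the versions we need directly.

**Lemma 6 (Envelope and fluctuations).** *For $1\le p\le N$, put*
$$b_\ell=\frac1{\ell+1/\theta_0}+\frac pN,\qquad s_j^2=\sum_{\ell=j}^{L-1}\frac{b_\ell^2}{n_{\ell+1}}.$$
*There is a constant $C_0$ such that the event $\mathcal B=\{\theta_\ell\le C_0b_\ell\text{ for all }\ell\le L\}$ has probability at least $1-(L+1)^2e^{-p}$. For $0\le j<k\le L$ and $t>0$,*
$$\mathbf P\big(\mathcal B,\ |S_L-S_j|>ts_j\big)\le2e^{-ct^2},\tag{6}$$
$$\mathbf P\Big(\mathcal B,\ |\theta_k-T^{k-j}(\theta_j)|>ts_j+C\sum_{\ell<L}\frac{b_\ell}{n_{\ell+1}}\Big)\le2Le^{-ct^2}.\tag{7}$$

**Proof.** Let $Q_\ell=(\theta_\ell/b_\ell)^p$, so that $Q_0\le1$. We have $b_\ell/b_{\ell+1}\le e^{b_\ell}$. By (4) and Lemma 5(b),
$$\mathbf E[U_\ell^p\mid\theta_\ell]\le\exp(-cp\theta_\ell+Cp^2/N)\le\exp\big(p(Cb_\ell-c\theta_\ell)\big).$$
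Hence $\mathbf E[Q_{\ell+1}\mid\theta_\ell]\le Q_\ell$ when $\theta_\ell/b_\ell$ exceeds a suitable constant. Otherwise $Q_{\ell+1}\le C^p$, since $U_\ell\le2$. Therefore $\mathbf EQ_\ell\le(\ell+1)C^p$. Markov's inequality and a union bound give the claim about $\mathcal B$, with $C_0=eC$.

On $\mathcal B$, the difference $S_L-S_j$ equals the sum over $j\le\ell<L$ of the martingale differences $\theta_\ell Z_\ell1\{\theta_\ell\le C_0b_\ell\}$. By Lemma 5(b), this sum is subgaussian with variance parameter $Cs_j^2$. This proves (6).

For (7), put $\epsilon_\ell=\theta_{\ell+1}-T(\theta_\ell)$ and $e_\ell=\theta_\ell-T^{\ell-j}(\theta_j)$. Since $T$ is nondecreasing and 1-Lipschitz, $e_{\ell+1}=a_\ell e_\ell+\epsilon_\ell$ with $a_\ell\in[0,1]$. Thus $e_k$ is a weighted sum of $\epsilon_j,\dots,\epsilon_{k-1}$ whose weights lie in $[0,1]$ and are nondecreasing. Summation by parts gives
$$|e_k|\le\max_{j\le i<k}\Big|\sum_{\ell=i}^{k-1}\epsilon_\ell\Big|.$$
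On $\mathcal B$, the conditional mean of $\epsilon_\ell$ is at most $Cb_\ell/n_{\ell+1}$ in absolute value. The centered sums are bounded as in (6), and a union bound over $i$ finishes the proof. ∎

**Lemma 7 (Decay at constant width).** *If all widths equal $n$ and $n$ is large, then*
$$\sum_{\ell\ge0}\mathbf E\Big[\sqrt{\theta_\ell}\,\Big(\theta_\ell+\frac1n\Big)\Big]\le C\sqrt{\theta_0},\qquad \mathbf E\sqrt{\theta_L}\le C\min\{\theta_0,1/n\}^{1/2}e^{-cL/n}\quad(L\ge n).\tag{8}$$

**Proof.** We first show that
$$\mathbf E\sqrt U\le1-c(\theta+1/n).\tag{9}$$
By (4) and Lemma 5(b), $\mathbf E\sqrt U\le e^{-c\theta+C/n}$. This proves (9) for $\theta\ge A/n$, where $A$ is a large constant. For $\theta<A/n$, use $\sqrt u\le1+\frac12(u-1)-c(u-1)^2$ on $[0,2]$. Lemma 5(c) gives $\mathbf EU-1\le o(1/n)$ and $\mathbf E(U-1)^2\ge1/n$, and (9) follows.

Multiplying (9) by $\sqrt{\theta_\ell}$ and telescoping gives the first bound. Next, put $z_\ell=\mathbf E\sqrt{\theta_\ell}$. By (9) and Jensen's inequality, $z_{\ell+1}\le(1-c/n)z_\ell-cz_\ell^3$. This gives $z_n\le\min\{z_0,Cn^{-1/2}\}$, and the linear term gives exponential decay afterwards. ∎

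To pass from finitely many inputs to the whole sphere, we use a crude continuity bound, proved in Appendix A.2.

**Lemma 8 (Continuity).** *Under the assumptions of Theorem 1, with probability tending to one,*
$$\|F^L(x_0)\|\ge n^{-1}e^{-C\tau},\qquad \|F^L(x)-F^L(y)\|\le ne^{C\tau}\|x-y\|^{1/2}\quad\text{for all }x,y\in\mathbb S.$$

## 3. The Gaussian Limit - Proof of Theorem 1

Since $N\le n$ and $\tau\ge cL^{2-2H}/n$, condition (2) forces $L$ and all the widths to be at most a fixed power of $n$.

Choose nested sets $\mathcal X_0\subset\mathcal X_1\subset\cdots$ containing $x_0$, such that $\mathcal X_j$ is a $2^{-j}$-net of $\mathbb S$ for the angle and $|\mathcal X_j|\le C2^{jd}$. Put
$$M=\lceil C_1(\tau+\ln n)\rceil,\qquad p=C_2(\tau+\ln n),\qquad \eta^2=\frac{n\tau p^2}{N^2}+\frac1{p^2}.$$
Here $C_1$ is a large constant, and $C_2$ is large in terms of $C_1$. By (2), $p=o(N)$ and $\eta^2p\to0$.

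Let $\Omega$ be the event that every pair of distinct points of $\mathcal X_M$ sees only regular layers and satisfies $\mathcal B$. Lemmas 5(a) and 6 and a union bound give $\mathbf P(\Omega)\to1$. For each such pair, comparing sums with integrals gives
$$ns_0^2\le C(\theta_0^{2H}+\eta^2),\qquad ns_j^2\le C(j^{-2H}+\eta^2)\ \ (j\ge1),\qquad \sum_{\ell<L}\frac{b_\ell}{n_{\ell+1}}\le\frac{C\ln L+\tau p}N=o(n^{-1/2}).\tag{10}$$

### 3.1 Tightness

Let $j_*$ be the least $j$ with $2^{-jH}\le\eta$. Then $j_*\to\infty$ and $j_*=O(\ln p)$, so $j_*\le M$ for large $n$. Fix $k\ge1$. By (6), (10) and union bounds, the following two statements hold with probability at least $1-C2^{-k}-o(1)$.

- For $k\le j\le j_*$, all pairs in $\mathcal X_j$ at angle at most $2^{3-j}$ satisfy $\sqrt n\,|h_L(x)-h_L(y)|\le C\sqrt j\,2^{-jH}$.
- All pairs in $\mathcal X_M$ at angle at most $2^{-j_*}$ satisfy $\sqrt n\,|h_L(x)-h_L(y)|\le C\eta\sqrt p=o(1)$.

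Link each point of $\mathcal X_M$ to a nearest point of $\mathcal X_{j_*}$, and then through successive nearest points down to $\mathcal X_k$. For $x,y\in\mathcal X_M$ at angle at most $2^{1-k}$, this gives
$$\sqrt n\,|h_L(x)-h_L(y)|\le C\sqrt k\,2^{-kH}+o(1).\tag{11}$$
Since $h_L(x_0)=0$ and $\mathbb S$ is connected, it follows that $\max_{\mathcal X_M}|h_L|=O_{\mathbf P}(n^{-1/2})$.

Now let $x\in\mathbb S$ be arbitrary, with nearest point $x'\in\mathcal X_M$. By the last bound and Lemma 8, if $C_1$ is large enough then, with probability tending to one,
$$\|F^L(x)-F^L(x')\|\le\frac{\|F^L(x')\|}{n\,n_L}\qquad\text{for all }x\in\mathbb S.\tag{12}$$
Thus $F^L$ has no zero, and (11) extends to all pairs in $\mathbb S$ at angle at most $2^{-k}$. As $k$ is arbitrary, $\sqrt n\,h_L$ is tight in $C(\mathbb S)$.

### 3.2 Covariance of the Limit

Fix finitely many points $x_i\in\bigcup_j\mathcal X_j$ and a layer number $\ell$. Given the first $\ell$ layers, the vector of ratios $\|F^{\ell+1}(x_i)\|^2/\|F^\ell(x_i)\|^2$ is an average of $n_{\ell+1}$ independent copies of $(2\varphi^2(G_i))_i$. Here the $G_i$ are standard Gaussians with correlations $\cos\theta_\ell(x_i,x_j)$. The summands have mean $1$, bounded third moments, and covariances $4J_{2,2}(\theta_\ell(x_i,x_j))-1$.

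By the law of large numbers, $\theta_\ell\to T^\ell(\theta_0)$ in probability. The central limit theorem and the delta method then show that the conditional law of
$$\Big(\sqrt n\,\ln\frac{\|F^{\ell+1}(x_i)\|}{\|F^\ell(x_i)\|}\Big)_i$$
converges in probability to a deterministic centered Gaussian law. Under this law, the difference of two coordinates has variance $(\ell+1)^{1-2H}v(T^\ell(\theta_0))$. Because the conditional limit is deterministic, successive layers are asymptotically independent.

Hence, for fixed $m$, the vector $(\sqrt n\,h_m(x_i))_i$ is asymptotically Gaussian, with increment variances given by the first $m$ terms of (1). On $\Omega$, (6) and (10) show that $\sqrt n\,(h_L-h_m)(x_i)$ has subgaussian tails with variance parameter $C(m^{-2H}+\eta^2)$. Letting $n\to\infty$ and then $m\to\infty$ identifies the finite-dimensional limits on a dense set. Together with tightness, this proves (i).

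### 3.3 Diameter and Scalar Output

Put $\rho=1/L+n^{-1/2}$. We claim that, for each fixed $\varepsilon>0$,
$$\sup_{x,y}\theta_L(x,y)\le\frac{3\pi}L+o_{\mathbf P}(\rho),\qquad \inf_{\theta_0(x,y)\ge\varepsilon}\theta_L(x,y)\ge\frac{3\pi}L-o_{\mathbf P}(\rho).\tag{13}$$
By (12), it suffices to consider pairs in $\mathcal X_M$. Passing to subsequences, we may assume that either $L/\sqrt n\to\infty$ or $L=O(\sqrt n)$.

In the first case, both $3\pi/L$ and the envelope $C_0b_L$ are $o(n^{-1/2})$, so (13) holds on $\Omega$.

In the second case, $\tau\le L/N\to0$, so $p=O(\ln n)$. Let $m=\lfloor\sqrt L\rfloor$. Apply (7) and (10) with $t=C\sqrt p$, for $(j,k)=(0,m)$ and $(j,k)=(m,L)$. With probability tending to one, all pairs satisfy
$$|\theta_m-T^m(\theta_0)|\le C\sqrt{\tfrac{\ln n}n}=o(1/m),\qquad |\theta_L-T^{L-m}(\theta_m)|\le Cm^{-H}\sqrt{\tfrac{\ln n}n}+o(n^{-1/2}).$$
The last error is $o(1/L)$ if $L\le n^{1/4}$, and $o(n^{-1/2})$ otherwise. The first estimate shows that $\theta_m\to0$ uniformly, and that $\theta_m\ge c/m\gg1/L$ when $\theta_0\ge\varepsilon$. Applying (5) to $T^{L-m}(\theta_m)$ proves (13).

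The law of cosines now gives, uniformly in $x$ and $y$,
$$\frac{\|F^L(x)-F^L(y)\|^2}{\|F^L(x_0)\|^2}=(1+o_{\mathbf P}(1))\Big[(h_L(x)-h_L(y))^2+\theta_L(x,y)^2\Big].$$
For the upper bound on $D_L$, use the first half of (13). For the lower bound, take $x$ and $y$ to be a maximizer and a minimizer of $h_L$. Since $\operatorname{osc}\mathcal G_H>0$ almost surely, part (i) shows that both $\sqrt n\operatorname{osc}h_L$ and $\theta_0(x,y)$ are bounded away from zero in probability. So the second half of (13) applies, and errors of size $o_{\mathbf P}(\rho^2)$ are negligible. This proves (ii).

For (iii), let $u(x)=F^L(x)/\|F^L(x)\|$. Then
$$\frac{f(x)}{f(x_0)}=e^{h_L(x)}\Big(1+\frac{\langle w,u(x)-u(x_0)\rangle}{\langle w,u(x_0)\rangle}\Big).$$
The denominator is a standard Gaussian. On $\Omega$, the maximum absolute value of the numerator over $\mathcal X_M$ is $O_{\mathbf P}\big(\sqrt p\,(1/L+p/N)\big)$. This is $o_{\mathbf P}(n^{-1/2})$, by (2) and because
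$$\frac{np}{L^2}\le C\Big(\frac{n\ln n}{L^2}+\frac n{LN}\Big)\to0.$$
By (12), passing from $\mathcal X_M$ to $\mathbb S$ adds at most $2\|w\|/(n\,n_L)=O_{\mathbf P}(1/n)$. Thus (iii) follows from (i). ∎

### 3.4 Exponentially Large Depths - Proof of Corollary 2

Consider the regularized chain of the pair $(x_0,x)$. Since $|Z_\ell|\le1$, we have $\sup_{L\ge L_*}|S_L-S_{L_*}|\le\sum_{\ell\ge L_*}\theta_\ell$. By (8),
$$\mathbf E\Big(\sum_{\ell\ge L_*}\theta_\ell\Big)^{1/2}\le\sum_{\ell\ge L_*}\mathbf E\sqrt{\theta_\ell}\le Cn\,e^{-c\ln^2n}.$$
So the sum exceeds $1/n$ with probability $o(n^{-A})$. If $c_0$ is smaller than the exponent in Lemma 5(a), the probability of an irregular layer by depth $e^{c_0n}$ is also $o(n^{-A})$. A union bound proves the first claim.

Now take $\mathcal X$ to be a $(1/n)$-net. Theorem 1 applies at depth $L_*$ and gives $\operatorname{osc}_{\mathcal X}h_{L_*}=(1+o_{\mathbf P}(1))D_{L_*}$ and $\sqrt n\,D_{L_*}\Rightarrow\operatorname{osc}\mathcal G$. The second claim follows from $D_L\ge\operatorname{osc}_{\mathcal X}e^{h_L}$. ∎

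## 4. Explicit Law of the Length Ratio - Proof of Theorem 3

### 4.1 Outline of Method

The following picture motivates the proof. For small $\theta$, Lemma 5 says that $nS_\ell$ and $n\theta_\ell$ have uncorrelated increments, each of variance about $2n\theta^2$. By (4), the drift of $n\theta_\ell$ is about $-n\theta^2/(3\pi)$, which is $-\mu$ times that variance. So, up to a time change, the pair resembles a planar Brownian motion with constant drift $\mu$ towards the horizontal axis. The point where such a motion hits the axis has the law (3).

We make this rigorous without constructing the time change. For $\omega\ne0$, let
$$\beta=\sqrt{\omega^2+\mu^2}-\mu,\qquad y_\ell=\beta n\theta_\ell,\qquad \psi_\ell=\exp(i\omega nS_\ell-y_\ell).$$
We show that $\psi_\ell$ is nearly a martingale, with errors whose sum over *all* layers tends to zero.

### 4.2 The One-Layer Error

Below, $\varepsilon(\theta,n)$ denotes a bounded nonnegative function that does not depend on $\omega$ and tends to zero as $(\theta,1/n)\to(0,0)$. It may change from line to line.

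**Proposition 9.** *For the regularized chain at constant width,*
$$\big|\mathbf E[\psi_{\ell+1}-\psi_\ell\mid\theta_\ell,S_\ell]\big|\le\varepsilon(\theta_\ell,n)\,(y_\ell+y_\ell^3)\,e^{-cy_\ell}\Big(\theta_\ell+\frac1n\Big).$$

**Proof.** Drop the index $\ell$. The next value of $\psi$ is $\psi e^\zeta$, where $\zeta=i\omega n\theta Z+y(1-U)$. The identity $\omega^2=\beta^2+2\mu\beta$ gives
$$(\omega n\theta)^2=y^2+2\mu yn\theta.$$
By (4) and Lemma 5,
$$\mathbf E(1-U)=2\mu\theta+O\big(\varepsilon\cdot(\theta+\tfrac1n)\big),\qquad \mathbf E(1-U)^2=\tfrac2n+O\big(\varepsilon\cdot(\theta+\tfrac1n)\big),\qquad \mathbf EZ^2=\tfrac{2+O(\varepsilon)}n.$$
By symmetry, $\mathbf EZ=\mathbf E[ZU]=0$. Therefore
$$\mathbf E\Big[\zeta+\frac{\zeta^2}2\Big]=2\mu y\theta+\frac{y^2}n-\frac{y^2+2\mu yn\theta}n+O\Big(\varepsilon\cdot(y+y^2)\big(\theta+\tfrac1n\big)\Big),$$
and the three main terms cancel.

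The Taylor remainder of $e^\zeta$ is at most $|\zeta|^3\max\{1,e^{y(1-U)}\}$. Since $U\ge c$, multiplying by $|\psi|=e^{-y}$ bounds it by $|\zeta|^3e^{-cy}$. Finally, Lemma 5(b) gives
$$\mathbf E|\zeta|^3\le C\Big(\frac{y^2}n+y\theta\Big)^{3/2}+Cy^3\big(n^{-3/2}+\theta^3\big)\le\varepsilon(\theta,n)\,(y+y^3)\Big(\theta+\frac1n\Big).\qquad∎$$

### 4.3 Summing over the Layers

**Proof of Theorem 3.** By Lemma 5(a), we may work with the regularized chain. Take any sequence of initial angles $\theta_0=\theta_0(n)$, and put $R=n\theta_0$ and $\sigma=\min\{R,\sqrt R\}$. Passing to a subsequence, assume that $\theta_0$ converges in $[0,\pi]$ and that $R$ converges in $[0,\infty]$.

It suffices to show that $nS_L/\sigma$ and $Y_r/\sigma$ converge to the same continuous law, since convergence to a continuous distribution function is automatically uniform.

*Case 1: $\theta_0\to\theta_*>0$.* The law of $S_L$ depends on the inputs only through $\theta_0$, so we may take $d=2$. Theorem 1(i) at depth $\min\{L,L_*\}$, together with Corollary 2, gives $\sqrt n\,S_L\Rightarrow\mathcal N(0,V(\theta_*))$. By (3), $Y_r/\sqrt n$ has the same limit.

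*Case 2: $\theta_0\to0$.* Fix $t\ne0$ and take $\omega=t/\sigma$. Then
$$y_0=\beta R=\begin{cases}t^2\big/\big(\sqrt{t^2+\mu^2R^2}+\mu R\big),&R\le1,\\[2pt] t^2\big/\big(\sqrt{t^2/R+\mu^2}+\mu\big),&R>1,\end{cases}$$
so $y_0$ stays bounded away from $0$ and $\infty$. Writing $y=y_0\theta/\theta_0$, we have
$$\delta_n:=\sup_{0<\theta\le\pi}\varepsilon(\theta,n)\big(y^{1/2}+y^{5/2}\big)e^{-cy}\to0.$$
Indeed, $\varepsilon(\theta,n)\to0$ uniformly on $\theta\le\sqrt{\theta_0}$, and $y\to\infty$ uniformly on the remaining range. Proposition 9 and the first bound in (8) give
$$|\mathbf E\psi_L-\psi_0|\le\delta_n\sum_{\ell\ge0}\mathbf E\Big[\sqrt{y_\ell}\,\Big(\theta_\ell+\frac1n\Big)\Big]\le C\delta_n\sqrt{y_0}\to0.$$
The second bound in (8) gives $y_L\to0$ in probability. Hence
$$\mathbf E\,e^{itnS_L/\sigma}=e^{-\beta R}+o(1).$$
Theorem 4 gives $r/R\to1$, so the right side is $\mathbf Ee^{itY_r/\sigma}+o(1)$. By the formula for $y_0$, this converges to a Cauchy, normal inverse Gaussian or Gaussian characteristic function, according as the limit of $R$ is zero, finite and positive, or infinite. This proves the claim for lengths.

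For the scalar output, conditioning on the hidden layers gives
$$\frac{f(x_\beta)}{f(x_\alpha)}=e^{S_L}(\cos\theta_L+\xi\sin\theta_L),$$
where $\xi$ is an independent standard Cauchy variable. By (8), $n\theta_L/\min\{R,1\}\to0$ in probability. Since $\sigma\ge\min\{R,1\}$, the second factor does not affect the limit. ∎

## Appendix A.

### A.1 One-Layer Estimates - Proof of Lemma 5

Suppose first that $\theta\le\pi/2$. Let $G_i,G_i'$ be independent standard Gaussians, and put
$$\xi_i=\varphi(G_i),\qquad \xi_i'=\frac{\varphi(G_i\cos\theta+G_i'\sin\theta)-\varphi(G_i)\cos\theta}{\sin\theta}.$$
We can realize the images as $y_\alpha=\sqrt{2/m}\,\xi$ and $y_\beta=\sqrt{2/m}\,(\xi\cos\theta+\xi'\sin\theta)$. Since $\varphi$ is positively homogeneous and 1-Lipschitz, $|\xi_i'|\le|G_i'|$. As $\theta\to0$, $\xi_i'\to G_i'1\{G_i>0\}$ almost surely, and we use this as the definition at $\theta=0$. Let
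$$\mathbf g=(g_1,g_2,g_3)=\frac2m\sum_{i=1}^m\big(\xi_i^2,\ \xi_i\xi_i',\ \xi_i'^2\big).$$
The summands are subexponential uniformly in $\theta$. By dominated convergence, their mean and covariance are continuous on $[0,\pi/2]$. When the images have positive inner product, the untruncated variables are
$$Z=\frac1{2\theta}\ln\Big(1+\sin\theta\,\frac{2g_2\cos\theta+(g_3-g_1)\sin\theta}{g_1}\Big),\qquad U=\frac1\theta\arctan\frac{\sin\theta\,\sqrt{g_1g_3-g_2^2}}{g_1\cos\theta+g_2\sin\theta}.$$
At $\mathbf g=\mathbf E\mathbf g$ we have $Z=0$ and $U=T(\theta)/\theta$, and also
$$g_1=1,\qquad g_1\cos\theta+g_2\sin\theta=\cos T(\theta)\ge\frac1\pi,\qquad g_1g_3-g_2^2=\frac{\sin^2T(\theta)}{\sin^2\theta}\ge c.$$
So $Z$ and $U$ are smooth functions of $(\theta,\mathbf g)$ on a fixed neighbourhood $\|\mathbf g-\mathbf E\mathbf g\|\le\varepsilon_0$. This includes $\theta=0$, where the singularity is removable. For small $\varepsilon_0$, the layer is regular on this neighbourhood.

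For $\theta\in[\pi/2,\pi]$, the same conclusions hold with $\mathbf g=(\|y_\alpha\|^2,\langle y_\alpha,y_\beta\rangle,\|y_\beta\|^2)$, because there $0\le\cos T(\theta)\le1/\pi$.

Bernstein's inequality gives $\mathbf P(\|\mathbf g-\mathbf E\mathbf g\|>t)\le Ce^{-cmt^2}$ for $t\le1$. This proves the probability bound in (a). The bounds on $U$ follow from (4), and the symmetry follows by exchanging the two inputs.

Each variable $Y$ in (b) is bounded, and $|Y|\le C\|\mathbf g-\mathbf E\mathbf g\|$ on the neighbourhood. So $\mathbf P(|Y|>t)\le Ce^{-cmt^2}$ for all $t>0$, which gives the exponential moment bound. A second-order Taylor expansion gives $|\mathbf EY|\le C/m$.

Expanding with a cubic remainder shows that each quantity in (c) equals a continuous function of $\theta$, up to a uniform error $O(m^{-1/2})$. It remains to evaluate these functions at $\theta=0$. There, with $a=g_1-1$ and $b=g_3-1$,
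$$Z=\frac{g_2}{g_1},\qquad U=\frac{\sqrt{g_1g_3-g_2^2}}{g_1}=1+\frac{b-a}2+\frac{3a^2-2ab-b^2}8-\frac{g_2^2}2+\cdots,$$
and
$$m\mathbf Ea^2=m\mathbf Eb^2=5,\qquad m\mathbf E[ab]=1,\qquad m\mathbf Eg_2^2=2.$$
The three limits are therefore $\frac{15-2-5}8-1=0$, $\ \frac{5+5-2}4=2$, and $2$. ∎

### A.2 Continuity Estimate - Proof of Lemma 8

Let $A_m$ be an average of $m$ independent copies of $2\varphi^2(G)$, so that $\mathbf EA_m=1$. Then
$$\mathbf EA_m^d\le1+\frac Cm,\qquad \mathbf E\big[A_m^{-1}1\{A_m\ge\tfrac12\}\big]\le1+\frac Cm,\qquad \mathbf P(A_m<\tfrac12)\le e^{-cm}.$$
The middle bound uses $1/a\le1-(a-1)+2(a-1)^2$ for $a\ge\frac12$. The variable $\|F^L(x_0)\|^2$ has the law of a product of independent variables $A_{n_1},\dots,A_{n_L}$. Markov's inequality gives the first claim.

For almost every $x$, the chain rule gives
$$\partial_jF^\ell(x)=\sqrt{2/n_\ell}\;\operatorname{diag}\big(1\{W^\ell F^{\ell-1}(x)>0\}\big)\,W^\ell\,\partial_jF^{\ell-1}(x).$$
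We use the sign symmetry of the rows of $W^\ell$, as in Hanin and Nica (2020). Given the earlier layers, $\|\partial_jF^\ell(x)\|^2$ is either zero or distributed as $A_{n_\ell}\|\partial_jF^{\ell-1}(x)\|^2$. Hence $\mathbf E\|\partial_jF^L(x)\|^{2d}\le e^{C\tau}$.

On the unit ball $B\subset\mathbb R^d$, Morrey's inequality states that $|g(x)-g(y)|\le C\|\nabla g\|_{L^{2d}(B)}\|x-y\|^{1/2}$ for Lipschitz $g$. Apply it to $g=\langle e,F^L\rangle$ for each unit vector $e$. The Hölder constant of $F^L$ is then at most $C\sum_j\|\partial_jF^L\|_{L^{2d}(B)}$, whose mean is at most $Ce^{C\tau}$. Markov's inequality gives the second claim. ∎

## Appendix B.

### B.1 Small-Angle Asymptotics - First Part of Theorem 4

By (4) and (5), as $\theta\to0$,
$$V_H(\theta)\sim2(3\pi)^2\sum_{\ell\ge0}\frac{(\ell+1)^{1-2H}}{(\ell+3\pi/\theta)^2}\sim2(3\pi)^{2-2H}\,\theta^{2H}\int_0^\infty\frac{x^{1-2H}}{(1+x)^2}\,dx.$$
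The integral equals $\Gamma(2H)\Gamma(2-2H)$. Kolmogorov's criterion gives Hölder continuity of every order below $H$. For $H'>H$, the ratio $|\mathcal G_H(x)|/\theta_0(x,x_0)^{H'}$ tends to infinity in probability as $x\to x_0$, which excludes order $H'$. ∎

### B.2 Spectrum - Second Part of Theorem 4

By Mehler's formula, $J_{1,1}$ and $J_{2,2}$ are power series in $\cos\theta$ with nonnegative coefficients. The same is then true of each $J_{2,2}(T^\ell(\theta))$, so
$$V_H(\theta)=2\sum_{j\ge1}\kappa_j(1-\cos^j\theta),\qquad \kappa_j\ge0,\qquad \sum_j\kappa_j=\tfrac12V_H(\pi/2)<\infty.$$
Let $V^{\rm e}$ and $V^{\rm o}$ be the contributions of even and odd $j$. Then
$$V^{\rm e}(\theta)-V^{\rm o}(\theta)=V_H(\pi-\theta)-V_H(\pi).$$

We bound the right side term by term in (1). The explicit formulas give $v(\pi-\theta)-v(\pi)=O(\theta^3)$ and $T(\pi-\theta)-T(\pi)=O(\theta^3)$. Since $T$ is 1-Lipschitz and $|v'(a)|\le Ca$, (5) gives, for $\ell\ge1$,
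$$\big|v(T^\ell(\pi-\theta))-v(T^\ell(\pi))\big|\le C\min\{\ell^{-2},\theta^3/\ell\}\le C\theta^{3H}\ell^{H-2}.$$
Hence $V^{\rm e}-V^{\rm o}=O(\theta^{3H})$, and each of $V^{\rm e},V^{\rm o}$ is asymptotic to $\frac12V_H$.

Karamata's Tauberian theorem (Feller, 1971, XIII.5) says that if a nonnegative summable sequence satisfies $\sum_j\kappa_j(1-e^{-sj})\sim As^H$ as $s\to0$, with $0<H<1$, then $\sum_{j>q}\kappa_j\sim Aq^{-H}/\Gamma(1-H)$. Apply it to each parity, with $e^{-s}=\cos\theta$. For large $q$, the coefficients of each parity with $q\le j\le2q$ then have total mass of order $q^{-H}$.

The Funk–Hecke formula gives $\Lambda_k=\sum_j\kappa_ja_{j,k}$. Here $a_{j,k}=0$ unless $j-k$ is even and nonnegative, in which case
$$a_{j,k}=\frac{\Gamma(d/2)\,j!}{2^j\,\big(\frac{j-k}2\big)!\ \Gamma\big(\frac{j+k+d}2\big)}\asymp j^{1-d/2}\,2^{-j}\binom j{(j+k)/2}.$$
By Stirling's formula, $a_{j,k}\le Cj^{-(d-1)/2}e^{-ck^2/j}$, and $a_{j,k}\ge cj^{-(d-1)/2}$ when $j\ge k^2$ has the parity of $k$.

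Summing over dyadic blocks of $j$ gives $\Lambda_k\le Ck^{-(d-1)-2H}$. The block $k^2\le j\le2k^2$ gives the matching lower bound for large $k$. Every $\Lambda_k$ is positive, because infinitely many $\kappa_j$ of each parity are positive. ∎
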